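# Parameter reduction for quadratic optimization over a single convex quadratic constraint under interval uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many independent interval parameters are needed to describe an uncertain quadratic constraint in $n$ variables. The constraint is assumed to be convex in every scenario, while the perturbation directions may be indefinite. We show that, however many parameters are given, $O(n/\varepsilon^2)$ of them reproduce the worst-case quadratic form within a factor $1+\varepsilon$ after rescaling. Sparsification of zonotopes gives only $O(n^2/\varepsilon^2)$. We then prove that the order $n/\varepsilon^2$ is optimal for $n^{-1/2}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant. This remains true if the reduced model may use entirely new directions and any positive semidefinite nominal matrix. The same bounds govern the preservation of robust optimal values for all, possibly non-convex, quadratic objectives at once. The upper bound is an existence result and uses recent theorems of Akbas and Sra and of Reis and Rothvoss.

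**Keywords** Robust optimization · Single quadratic constraint · Interval uncertainty · Parameter reduction · Sparsification

**Mathematics Subject Classification** 90C17 · 90C20 · 90C26 · 52A27

## 1 Introduction

Consider the robust quadratic problem

$$\min_{x\in\mathbb R^n}\ \tfrac12x^TAx+a^Tx\quad\text{s.t.}\quad \tfrac12x^TBx\le\beta,\ \ \forall B\in\mathcal V, \tag{QP}$$

where $A$ is symmetric, $\beta>0$, and $\mathcal V$ is an *interval model with $m$ parameters*:

$$\mathcal V=\Big\{B_0+\sum_{i=1}^m\mu_iB_i:\ \mu\in[-1,1]^m\Big\}. \tag{1.1}$$

We call the symmetric matrix $B_0$ the nominal matrix, and the symmetric matrices $B_1,\dots,B_m$ the directions. The model enters (QP) only through its *worst-case form*

$$\varphi_{\mathcal V}(x)=\max_{B\in\mathcal V}x^TBx=x^TB_0x+\sum_{i=1}^m|x^TB_ix|.$$

Jeyakumar and Li [12] studied robust solutions when the matrix depends on one parameter; see [9] for later work. To treat weighted least squares, they tied $n$ independent intervals together into a single one [12, Theorem 4.2]. Nothing is lost there, because the directions are positive semidefinite and the absolute values can be dropped. For indefinite directions, tying parameters together changes the constraint. For instance, it turns $|x_1x_2|+|x_1x_3|$ into $|x_1(x_2+x_3)|$.

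This raises the question of how far the number of parameters can be reduced in general. We say that an interval model $\mathcal W$ is an *$\varepsilon$-approximation* of $\mathcal V$ if

$$\varphi_{\mathcal V}(x)\le\varphi_{\mathcal W}(x)\le(1+\varepsilon)\varphi_{\mathcal V}(x),\quad\forall x\in\mathbb R^n. \tag{1.2}$$

Let $S^n_+$ be the positive semidefinite cone. Denote by $k(n,\varepsilon)$ the least $k$ such that every interval model $\mathcal V\subseteq S^n_+$ has an $\varepsilon$-approximation $\mathcal W\subseteq S^n_+$ with at most $k$ parameters. Our main result is that there are absolute constants $c,C,\varepsilon_0>0$ with

$$\frac{cn}{\varepsilon^2}\le k(n,\varepsilon)\le\frac{Cn}{\varepsilon^2}. \tag{1.3}$$

The upper bound holds for all $\varepsilon>0$, and the lower bound for $n^{-1/2}\le\varepsilon\le\varepsilon_0$. So the answer is governed by the number of decision variables, although the uncertain matrix has $n(n+1)/2$ free entries.

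The closest earlier results concern sparsification. The set (1.1) is a zonotope. Improving on [5,18], Reis and Rothvoss [17] proved that a zonotope in $\mathbb R^d$ is approximated by one with $O(d/\varepsilon^2)$ segments. This gives $k(n,\varepsilon)=O(n^2/\varepsilon^2)$. Sums of positive semidefinite matrices can be reduced to $O(n/\varepsilon^2)$ terms [3,8], but for such directions one parameter already suffices. The results of [11] cover sums of powers of seminorms, whereas $|x^TB_ix|$ is not convex when $B_i$ is indefinite. Lower bounds of order $n/\varepsilon^2$ for reweighting the given terms follow from those for cut sparsifiers [2,6]. They do not apply to reduced models with arbitrary new directions, each of which has about $n^2/2$ free coefficients. In robust optimization, the selection of directions is studied in [7] for a worst case that is a maximum over directions rather than a sum.

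The paper has three contributions.

First, we prove the upper bound in (1.3) by keeping some of the given parameters and rescaling the data. The key point is that convexity of all scenarios forces a strong bound on $\sum B_i^2$ over half of the directions. We combine this with the matrix small-ball estimate of Akbas and Sra [1] and the partial colouring method of [17]. We make no claim that the reduced model can be computed in polynomial time.

Second, we prove the lower bound against arbitrary directions. We construct $\exp(cn^3/\varepsilon^2)$ well-separated models and count how many of them $k$ parameters can represent. Direct discretization would lose a factor $\log(1/\varepsilon)$, which we avoid by rounding at several scales.

Third, we show that, for models in $S^n_+$, condition (1.2) is equivalent to preserving the optimal value of (QP), in the corresponding sense, for every objective. We also extend the reduction to constraints with an uncertain linear term.

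Section 2 collects the results that we quote. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 applies them to robust solutions.

## 2 Preliminaries on random sums

We write $S^n$ for the symmetric $n\times n$ matrices, $\succeq$ for the semidefinite order, and $\langle B,X\rangle=\operatorname{tr}(B^TX)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants, which may change from line to line unless they carry an index. Note that the model (1.1) lies in $S^n_+$ if and only if $\sum_{i\ge1}|x^TB_ix|\le x^TB_0x$ for all $x$.

**Lemma 2.1** (Matrix Small-Ball Estimate [1, Theorem 1.4]) *Let $A_1,\dots,A_m\in S^n$ satisfy $\sum_iA_i^2\preceq I_n$, and let $g_1,\dots,g_m$ be independent standard Gaussian variables. Then $\mathbb P(\|\sum_ig_iA_i\|\le4)\ge e^{-3n}$.*

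The same estimate holds for independent variables $\xi_i$ that are uniform on $[-1,1]$. This is a case of Kanter's comparison theorem [13], and is seen by replacing one variable at a time. The conditional probability of the event, given that this variable equals $s$, is even and log-concave in $s$ by Prékopa's theorem. Hence it is non-increasing in $|s|$, and $|\xi_i|$ is stochastically smaller than $|g_i|$.

For $K\subseteq\mathbb R^m$ and $S\subseteq\{1,\dots,m\}$, let $K_S$ be the section of $K$ by the coordinate subspace $\mathbb R^S$.

**Lemma 2.2** (Partial Colouring [17, Theorems 22 and 7]) *Let $p,r\in(0,1/2]$ and $m\ge r^{-2}\log_2(1/p)$. Let $K$ be a convex body with $[-r,r]^m\subseteq K\subseteq[-1,1]^m$ and $\operatorname{vol}(K_S)\ge p\,2^{|S|}$ for every $S$. Then $\operatorname{vol}(K\cap-K)\ge2^{-5m}$. Consequently, for an absolute constant $\kappa$, the set $\kappa(K\cap-K)\cap[-1,1]^m$ contains a point with at least $m/2$ coordinates equal to $\pm1$.*

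**Lemma 2.3** ($\ell_1$ Sparsification [17, Theorem 1]) *Let $b_1,\dots,b_m\in\mathbb R^n$ and $0<\varepsilon\le1$. There is $w\in\mathbb R^m_+$ with at most $Cn/\varepsilon^2$ non-zero entries such that $\big|\sum_j(w_j-1)|b_j^Tx|\big|\le\varepsilon\sum_j|b_j^Tx|$ for all $x$.*

We also use standard facts about the sub-Gaussian norm $\|\cdot\|_{\psi_2}$ and the sub-exponential norm $\|\cdot\|_{\psi_1}$.

**Lemma 2.4** (Concentration [19, Chapter 2])

(i) *If $Y_j$ are independent and centred with $|Y_j|\le\tau$, then $\|\sum_j\alpha_jY_j\|_{\psi_2}\le C\tau\|\alpha\|$.*

(ii) *Let $Y_1,\dots,Y_N$ be independent random functions on a finite set $\mathcal X$. Suppose that each $Y_j(x)$ differs from a constant by a variable of $\psi_2$-norm at most $\tau$. Then*
$$\mathbb E\max_{x\in\mathcal X}\Big|\frac1N\sum_j\big(Y_j(x)-\mathbb EY_j(x)\big)\Big|\le C\tau\sqrt{\log(2|\mathcal X|)/N}.$$

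(iii) *If $Y_1,\dots,Y_m$ are independent with $\|Y_j\|_{\psi_1}\le\tau$, and $t>0$, then $|\sum_j(Y_j-\mathbb EY_j)|\le C\tau(\sqrt{mt}+t)$ with probability at least $1-2e^{-t}$.*

## 3 Reduction of interval parameters

In this section we sparsify sums of absolute values of quadratic forms. We begin with matrices $B_1,\dots,B_m\in S^n$ normalized by

$$\sum_{i=1}^m|x^TB_ix|\le\|x\|^2,\quad\forall x\in\mathbb R^n. \tag{3.1}$$

This says that $\|\sum_i\mu_iB_i\|\le1$ for all $\mu\in[-1,1]^m$. Therefore

$$\sum_{i=1}^m|\langle B_i,X\rangle|\le\|X\|_*,\quad\forall X\in\mathbb R^{n\times n}. \tag{3.2}$$

**Lemma 3.1** (Variance Bound) *Suppose that (3.1) holds. Then $\sum_i\|B_i\|_F\le\pi n/2$. Moreover, there is a set $J$ of at least $m/2$ indices such that*
$$\sum_{i\in J}B_i^2\preceq\frac{25n}{m}I_n.$$

*Proof* [Gaussian averaging.] Averages of this kind also underlie the matrix cube theorem [4]. Let $g,h$ be independent standard Gaussian vectors in $\mathbb R^n$. If a matrix $M$ has singular values $\sigma_j$, then Jensen's inequality gives

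$$\mathbb E|g^TMh|=\sqrt{2/\pi}\ \mathbb E\Big(\sum_j\sigma_j^2h_j^2\Big)^{1/2}\ge\sqrt{2/\pi}\Big(\sum_j\sigma_j^2(\mathbb E|h_j|)^2\Big)^{1/2}=\frac2\pi\|M\|_F.$$

Let $X\succeq0$ with $\operatorname{tr}X=1$. Taking $M=B_iX^{1/2}$ and applying (3.2) to $g(X^{1/2}h)^T$, we obtain

$$\sum_i\|B_iX^{1/2}\|_F\le\frac\pi2\,\mathbb E\|g\|\ \mathbb E\|X^{1/2}h\|\le\frac\pi2\sqrt n. \tag{3.3}$$

The choice $X=I_n/n$ proves the first assertion.

[Selection via minimax.] For each such $X$, (3.3) shows that at least $3m/4$ indices satisfy $\|B_iX^{1/2}\|_F\le2\pi\sqrt n/m$. By (3.3) again, the sum of $\langle B_i^2,X\rangle=\|B_iX^{1/2}\|_F^2$ over these indices is at most $\pi^2n/m$. Hence, with $\Pi=\{p\in[0,1]^m:\sum_ip_i\ge3m/4\}$,

$$\max_{X\succeq0,\ \operatorname{tr}X=1}\ \min_{p\in\Pi}\ \sum_ip_i\langle B_i^2,X\rangle\le\frac{\pi^2n}m.$$

The minimax theorem gives $p\in\Pi$ with $\sum_ip_iB_i^2\preceq(\pi^2n/m)I_n$. Put $J=\{i:p_i\ge1/2\}$. Then $3m/4\le|J|+(m-|J|)/2$, so $|J|\ge m/2$. Since $2\pi^2<25$, the conclusion follows. □

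The next lemma allows us to insert absolute values into a small-ball estimate. It is a distributional form of the contraction principle [14, Chapter 4]. For Gaussian variables it is a case of Slepian's inequality.

**Lemma 3.2** (One-Sided Comparison) *Let $T\subseteq\mathbb R^m$ be non-empty and compact, let $r\in\mathbb R$, and let $\xi_1,\dots,\xi_m$ be independent symmetric random variables. Then*
$$\mathbb P\Big(\max_{t\in T}\sum_i\xi_i|t_i|\le r\Big)\ge\mathbb P\Big(\max_{t\in T}\sum_i\xi_it_i\le r\Big).$$

*Proof* As $T$ is arbitrary, it suffices to insert the absolute value in the first coordinate and then repeat the argument for the others. Condition on $\xi_2,\dots,\xi_m$, and put $f(t)=r-\sum_{i\ge2}\xi_it_i$. If $f(t)<0$ for some $t\in T$ with $t_1=0$, both events are empty. Otherwise, let

$$b_\pm=\inf\{f(t)/|t_1|:\ t\in T,\ \pm t_1>0\}\in[-\infty,\infty].$$

The event with $t_1$ is $\{\xi_1\le b_+,\ -\xi_1\le b_-\}$. By symmetry, its probability is at most $\mathbb P(\xi_1\le\min\{b_+,b_-\})$. This is the probability of the event with $|t_1|$. □

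We can now remove a fixed fraction of the parameters.

**Proposition 3.1** *Suppose that (3.1) holds and $m\ge1600n$. Then there is $s\in[-1,1]^m$, with at least $m/8$ coordinates equal to $-1$, such that*
$$\Big|\sum_is_i|\langle B_i,X\rangle|\Big|\le C_1\sqrt{n/m}\ \|X\|_*,\quad\forall X\in S^n.$$

*Proof* Take $J$ from Lemma 3.1 and let $r=20\sqrt{n/m}\le1/2$. Define

$$T=\{(\langle B_i,X\rangle)_{i\in J}:\ X\in S^n,\ \|X\|_*\le1\},$$
$$K=\Big\{s\in[-1,1]^J:\ \sum_{i\in J}s_i|t_i|\le r,\ \forall t\in T\Big\}.$$

The set $K$ is compact and convex. By (3.2) it contains $[-r,r]^J$.

Let $S\subseteq J$, and let $\xi$ be uniform on $[-1,1]^S$. We have $\max_{t\in T}\sum_{i\in S}\xi_it_i=\|\sum_{i\in S}\xi_iB_i\|$ and $\sum_{i\in S}B_i^2\preceq(r/4)^2I_n$. So Lemma 3.2 and the uniform version of Lemma 2.1 give

$$2^{-|S|}\operatorname{vol}(K_S)\ge\mathbb P\Big(\Big\|\sum_{i\in S}\xi_iB_i\Big\|\le r\Big)\ge e^{-3n}.$$

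Also $r^{-2}\log_2e^{3n}\le m/80\le|J|$. Lemma 2.2 therefore provides $s\in\kappa(K\cap-K)\cap[-1,1]^J$ with at least $m/4$ coordinates equal to $\pm1$. Replacing $s$ by $-s$ if necessary, at least $m/8$ of them equal $-1$. Extend $s$ by zero and take $C_1=20\kappa$. □

**Theorem 3.1** (Sparsification of Absolute Quadratic Forms) *Let $B_1,\dots,B_m\in S^n$ and $P\in S^n_+$ satisfy $\sum_i|x^TB_ix|\le x^TPx$ for all $x$. For every $\varepsilon>0$ there is $w\in\mathbb R^m_+$, with at most $Cn/\varepsilon^2$ non-zero entries, such that*
$$\Big|\sum_iw_i|\langle B_i,X\rangle|-\sum_i|\langle B_i,X\rangle|\Big|\le\varepsilon\langle P,X\rangle,\quad\forall X\succeq0. \tag{3.4}$$

*Proof* [Normalization.] Since $P\pm B_i\succeq0$, each $B_i$ vanishes on $\ker P$. The case $P=0$ is trivial. Otherwise, restrict to the range of $P$, and replace $B_i$ by $P^{-1/2}B_iP^{-1/2}$ and $X$ by $P^{1/2}XP^{1/2}$. So we may assume that $P=I_n$. If $\varepsilon\ge1$, then $w=0$ works by (3.2). Let $\varepsilon<1$.

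[Iteration.] We iterate as in [17]. Put $N=\max\{1600,(32C_1)^2\}\,n/\varepsilon^2$ and start with $w=(1,\dots,1)$. Suppose that, at step $j$, the support of $w$ has size $m_j>N$ and (3.4) holds. Then the matrices $\frac12w_iB_i$, indexed by this support, satisfy (3.1). Apply Proposition 3.1 to them and replace $w_i$ by $(1+s_i)w_i$.

The weights remain non-negative, and $m_{j+1}\le\frac78m_j$. The step changes $\sum_iw_i|\langle B_i,X\rangle|$ by at most $2C_1\sqrt{n/m_j}\operatorname{tr}X$. The total change up to and including step $j$ is therefore at most

$$2C_1\sqrt{n/N}\ \sum_{l\ge0}(7/8)^{l/2}\operatorname{tr}X\le32C_1\sqrt{n/N}\operatorname{tr}X\le\varepsilon\operatorname{tr}X.$$

Thus (3.4) is maintained. The process stops with at most $N$ non-zero weights. □

When all $B_i\succeq0$ and $P=\sum_iB_i$, Theorem 3.1 becomes the existence statement of [3,8], up to the constant. For interval models it gives the upper bound in (1.3), with a gain when the relative uncertainty $\rho$ is small.

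**Corollary 3.1** (Parameter Reduction) *Let the model (1.1) satisfy $\sum_{i\ge1}|x^TB_ix|\le\rho\,x^TB_0x$ for all $x$, where $0<\rho\le1$. For every $\varepsilon>0$ there is $w\in\mathbb R^m_+$, with at most $Cn\rho^2/\varepsilon^2$ non-zero entries, such that*
$$\mathcal W=\Big\{(1+\varepsilon/2)B_0+\sum_i\mu_iw_iB_i:\ \mu\in[-1,1]^m\Big\}$$
*lies in $S^n_+$ and is an $\varepsilon$-approximation of $\mathcal V$. Moreover,*
$$(\forall B\in\mathcal V)(\exists B'\in\mathcal W)\ B\preceq B',\qquad(\forall B'\in\mathcal W)(\exists B\in\mathcal V)\ B'\preceq(1+\varepsilon)B. \tag{3.5}$$

*Proof* Apply Theorem 3.1 with $P=\rho B_0$ and accuracy $\varepsilon/(2\rho)$. Then $\sum_iw_i|x^TB_ix|\le(\rho+\varepsilon/2)x^TB_0x$, so $\mathcal W\subseteq S^n_+$. For $X\succeq0$,

$$\max_{B\in\mathcal V}\langle B,X\rangle\le\max_{B'\in\mathcal W}\langle B',X\rangle\le\max_{B\in\mathcal V}\langle B,X\rangle+\varepsilon\langle B_0,X\rangle\le(1+\varepsilon)\max_{B\in\mathcal V}\langle B,X\rangle.$$

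Taking $X=xx^T$ gives (1.2). For fixed $B\in\mathcal V$, apply the minimax theorem to $\langle B'-B,X\rangle$ on $\mathcal W\times\{X\succeq0:\operatorname{tr}X=1\}$. This gives the first part of (3.5), and the second part follows in the same way. □

The following example shows that the assumption $\mathcal V\subseteq S^n_+$ cannot be dropped when parameters are to be selected from the given ones.

*Example 3.1* Let $B_0=0$, and take the directions $e_ae_b^T+e_be_a^T$ for $a<b$, where $e_a$ are the coordinate vectors. Then $\varphi_{\mathcal V}(x)=2\sum_{a<b}|x_ax_b|$. At $x=e_a+e_b$ only one term is non-zero. So any reweighting that satisfies (1.2) keeps all $n(n-1)/2$ parameters.

## 4 Optimality of the reduction

We now allow the reduced model to use any directions. As in [6], the proof compares the number of objects to be represented with the number of short descriptions.

Let $\mathcal G_k$ be the family of functions

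$$G(x)=\sum_{j=1}^k|x^TE_jx|,\qquad E_j\in S^n,$$

that satisfy $G(x)\le4\|x\|^2$ for all $x$. Our covering estimate for this family uses Maurey's empirical method [16] at several scales, in the manner of multilevel Monte Carlo [10].

**Lemma 4.1** (Covering) *Let $\mathcal X$ be a set of at most $e^{2n}$ unit vectors in $\mathbb R^n$, and let $k,L\ge1$ be integers. In the maximum norm on $\mathcal X$, the family $\mathcal G_k$ can be covered by at most $\exp(C_2Lkn^2)$ balls of radius $C_22^{-L}\sqrt{n/k}$.*

*Proof* [Splitting.] Let $G\in\mathcal G_k$. Lemma 3.1 gives $\sum_j\|E_j\|_F\le2\pi n$. Cut each non-zero $E_j$ into $\lceil k\|E_j\|_F/(2\pi n)\rceil$ equal pieces. There are at most $2k$ pieces, each of Frobenius norm at most $2\pi n/k$. Choose $N=2^p$ with $2k\le N<4k$. After adding zero matrices, we can write

$$G(x)=\frac1N\sum_{j=1}^N|x^TD_jx|,\qquad\|D_j\|_F\le8\pi n.$$

[Random rounding.] For $l\ge1$, form $R_l(D)$ by rounding each of the $n^2$ entries of $D$ to an adjacent multiple of $2^{-l}$, independently and without bias. The result need not be symmetric. By Lemma 2.4(i),

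$$\|x^T(R_l(D)-D)x\|_{\psi_2}\le C2^{-l},\quad\forall x\in\mathcal X. \tag{4.1}$$

Every value of $R_l(D_j)$ belongs to

$$\Lambda_l=\{Z\in2^{-l}\mathbb Z^{n\times n}:\ \|Z\|_F\le(8\pi+1)n\}.$$

The open cubes of side $2^{-l}$ centred at these points are disjoint. They lie in a ball of radius $(8\pi+2)n$ in $\mathbb R^{n^2}$, whose volume is at most $C^{n^2}$. Hence $|\Lambda_l|\le(C2^l)^{n^2}$.

[Sampling at each scale.] Put $G_l(x)=\frac1N\sum_j\mathbb E|x^TR_l(D_j)x|$, and write

$$G=G_L+\sum_{i=1}^p(G_{L+i}-G_{L+i-1})+(G-G_{L+p}).$$

By (4.1), the last term is at most $C2^{-L}/N$ in absolute value on $\mathcal X$.

For the first term, round the matrices $D_j$ independently. By (4.1) and Lemma 2.4(ii), some realization of $\frac1N\sum_j|x^TR_L(D_j)x|$ is within $C2^{-L}\sqrt{n/N}$ of $G_L$ on $\mathcal X$.

The $i$th term of the middle sum is the expectation of

$$Y(x)=|x^TR_{L+i}(D_\nu)x|-|x^TR_{L+i-1}(D_\nu)x|,$$

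where $\nu$ is uniform on $\{1,\dots,N\}$. Both roundings are applied to the same matrix $D_\nu$, so (4.1) gives $\|Y(x)\|_{\psi_2}\le C2^{-L-i}$. Average $N2^{-i}$ independent copies of $Y$. By Lemma 2.4(ii), some realization of this average is within $C2^{-L-i/2}\sqrt{n/N}$ of $G_{L+i}-G_{L+i-1}$ on $\mathcal X$.

[Counting.] The sum of the chosen realizations is within $C2^{-L}\sqrt{n/k}$ of $G$ on $\mathcal X$. It is determined by listing at most $2N2^{-i}$ members of $\Lambda_{L+i}$ for each $i=0,\dots,p$. The logarithm of the number of such lists is at most

$$\sum_{i=0}^p2N2^{-i}\,n^2\log(C2^{L+i})\le CLkn^2.\qquad\square$$

Next we construct many well-separated functions. One group of variables will select a pattern of signs, and a second group will test the corresponding signed sum of matrices.

**Lemma 4.2** (Packing) *Let $n\ge8$ and $d=\lfloor n/4\rfloor$. Let $q$ be a power of two with $\sqrt d\le q\le d$, and put $m=q^2$. There are a set $\mathcal X$ of at most $e^{2n}$ unit vectors and at least $\frac12e^{md^2}$ functions $\sum_{i=1}^m|x^TB_ix|$ satisfying (3.1), any two of which differ by at least $c_1\sqrt{n/m}$ at some point of $\mathcal X$.*

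*Proof* [The family.] Let $h_1,\dots,h_q\in\{\pm1\}^q$ be the rows of a Hadamard matrix, written as columns. Enumerate the matrices $h_ah_b^T$ as $H_1,\dots,H_m$. They have entries $\pm1$ and form an orthogonal basis of $\mathbb R^{q\times q}$, with $\|H_i\|_F^2=m$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\frac1m\sum_i|y^TH_iz|\le\|y\|\,\|z\|. \tag{4.2}$$

Write $x=(u,v,y,z)$ with $u,v\in\mathbb R^d$ and $y,z\in\mathbb R^q$, ignoring the remaining coordinates. For a tuple $M=(M_1,\dots,M_m)$ of $d\times d$ matrices, define

$$F_M(x)=\frac1m\sum_{i=1}^m\big|\lambda\,y^TH_iz+u^TM_iv\big|,$$

where the absolute constant $\lambda>0$ is fixed below.

Let $\mathcal N$ be a $1/4$-net of the unit sphere of $\mathbb R^d$ with at most $9^d$ points. The norm of a bilinear map from $\mathbb R^d\times\mathbb R^d$ to a normed space is at most twice its maximum on $\mathcal N\times\mathcal N$. Let $\mathcal X$ consist of the unit vectors

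$$x_\pm=\tfrac12(\pm u,v,e_s,e_t),\qquad u,v\in\mathcal N,\quad1\le s,t\le q.$$

Then $|\mathcal X|\le2m\,81^d\le e^{7d}\le e^{2n}$.

[Good tuples.] Put $\theta(b)=\operatorname{sign}(b)\max\{|b|-\lambda,0\}$. Call $M$ *good* if, for all $u,v\in\mathcal N$ and all $s,t$,

$$\frac1m\sum_i|u^TM_iv|\le C_3,\qquad\Big|\sum_i(H_i)_{st}\,\theta(u^TM_iv)\Big|\le\frac{C_3}\lambda\sqrt{md}. \tag{4.3}$$

Give $M$ independent standard Gaussian entries. For fixed $u,v$, the variables $u^TM_iv$ are independent standard Gaussians. Since $\theta$ is odd and $|\theta(b)|\le b^2/\lambda$, the variables $\theta(u^TM_iv)$ are centred with $\psi_1$-norm at most $C/\lambda$.

Apply Lemma 2.4(iii) with deviation parameter $10d$, recalling that $d\le m$. For a suitable $C_3$, independent of $\lambda$, each of the at most $e^{7d}$ inequalities (4.3) fails with probability at most $2e^{-10d}$. So $M$ is good with probability at least $1/2$.

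Fix $\lambda=40C_3$. For good $M$, (4.2), (4.3) and the property of the net give

$$F_M(x)\le\lambda\|y\|\|z\|+2C_3\|u\|\|v\|\le\lambda\|x\|^2.$$

Thus $F_M/\lambda$ has the required form and satisfies (3.1).

[Separation.] Put $D=md^2$. A Euclidean ball of radius $\sqrt D/5$ in $\mathbb R^D$ has Gaussian measure at most $(2\pi)^{-D/2}$ times its volume, hence at most $(\sqrt e/5)^D\le e^{-D}$. So a maximal $\sqrt D/5$-separated set of good tuples has at least $\frac12e^D$ members.

Let $M\ne M'$ be two of them, and put $Z_{st}=\sum_i(H_i)_{st}(M_i-M_i')$. By orthogonality,

$$\frac1m\sum_{s,t}\|Z_{st}\|_F^2=\sum_i\|M_i-M_i'\|_F^2\ge\frac{md^2}{25}.$$

Hence $\|Z_{st}\|\ge\|Z_{st}\|_F/\sqrt d\ge\sqrt{md}/5$ for some $s,t$. It follows that $|u^TZ_{st}v|\ge\sqrt{md}/10$ for some $u,v\in\mathcal N$.

For $\sigma=\pm1$ we have $|\lambda\sigma+b|-|\lambda\sigma-b|=2\sigma(b-\theta(b))$. At the points $x_\pm$ given by these $u,v,s,t$, this yields

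$$2m\big(F_M(x_+)-F_M(x_-)\big)=\sum_i(H_i)_{st}\big(u^TM_iv-\theta(u^TM_iv)\big).$$

By (4.3), the right-hand sides for $M$ and $M'$ differ by at least $\sqrt{md}/10-2\sqrt{md}/40=\sqrt{md}/20$. So $|F_M-F_{M'}|\ge\frac1{80}\sqrt{d/m}$ at $x_+$ or at $x_-$. Dividing by $\lambda$ and using $d\ge n/8$ completes the proof. □

**Theorem 4.1** (Lower Bound for Arbitrary Directions) *There are absolute constants $c,\varepsilon_0>0$ with the following property. If $n^{-1/2}\le\varepsilon\le\varepsilon_0$, then there is an interval model $\mathcal V\subseteq S^n_+$, with nominal matrix $I_n$, such that every $\varepsilon$-approximation of $\mathcal V$ with a positive semidefinite nominal matrix has at least $cn/\varepsilon^2$ parameters.*

*Proof* We may assume that $c_1\le1$ and $\varepsilon_0\le c_1/16$, so that $n\ge256$. Let $q$ be the largest power of two not exceeding $c_1\sqrt n/(8\varepsilon)$. The bounds on $\varepsilon$ give $\sqrt n\le q\le n/8$. So Lemma 4.2 applies, with

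$$m=q^2\ge\frac{c_1^2n}{256\,\varepsilon^2},\qquad\Delta:=c_1\sqrt{n/m}\ge8\varepsilon.$$

Together with $B_0=I_n$, each function in that lemma defines a model $\mathcal V\subseteq S^n_+$ with $\varphi_{\mathcal V}(x)\le2\|x\|^2$. For each of these models, choose an $\varepsilon$-approximation $\mathcal W$ with a positive semidefinite nominal matrix and as few parameters as possible. Let $k-1$ be the largest number of parameters that occurs.

The nominal form of $\mathcal W$ equals its own absolute value, so $\varphi_{\mathcal W}\in\mathcal G_k$. On $\mathcal X$ we have $|\varphi_{\mathcal W}-\varphi_{\mathcal V}|\le2\varepsilon\le\Delta/4$. The functions $\varphi_{\mathcal W}$ are therefore at mutual distance at least $\Delta/2$ on $\mathcal X$.

Suppose that $k\le m$. Let $L\ge1$ be the least integer with $C_22^{-L}\sqrt{n/k}<\Delta/4$. Then $L\le C\log(2m/k)$. Each ball in Lemma 4.1 contains at most one of the functions $\varphi_{\mathcal W}$, and so

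$$md^2-\log2\le C_2Lkn^2\le Ckn^2\log(2m/k).$$

As $d\ge n/8$, this gives $(k/m)\log(2m/k)\ge c$. Since $t\log(2/t)\to0$ as $t\downarrow0$, we get $k\ge c_2m$ for an absolute constant $c_2\in(0,1]$. The same bound is trivial if $k>m$.

Finally, $m\ge n\ge\varepsilon_0^{-2}$. Decreasing $\varepsilon_0$, we may assume that $c_2m\ge2$. Then $k-1\ge c_2m/2\ge cn/\varepsilon^2$. □

Corollary 3.1 with $\rho=1$ and Theorem 4.1 together prove (1.3).

## 5 Robust solutions of uncertain quadratic problems

We return to (QP), with $\beta>0$ fixed. Let $\mathcal F(\mathcal V)=\{x:\varphi_{\mathcal V}(x)\le2\beta\}$ be its feasible set and $\operatorname{val}(\mathcal V)\in[-\infty,0]$ its optimal value. A global minimizer is called a *robust solution for $\mathcal V$*.

**Theorem 5.1** (Characterization by Optimal Values) *For interval models $\mathcal V,\mathcal W\subseteq S^n_+$ and $\varepsilon>0$, the following statements are equivalent:*

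(1) *$\mathcal W$ is an $\varepsilon$-approximation of $\mathcal V$.*

(2) *$(1+\varepsilon)\operatorname{val}(\mathcal W)\le\operatorname{val}(\mathcal V)\le\operatorname{val}(\mathcal W)$ for all $A\in S^n$ and $a\in\mathbb R^n$.*

(3) *The inequalities in (2) hold whenever $A\preceq0$ and $a=0$.*

*Proof* The worst-case forms are non-negative and homogeneous of degree two. So (1) is equivalent to

$$\mathcal F(\mathcal W)\subseteq\mathcal F(\mathcal V)\subseteq\sqrt{1+\varepsilon}\ \mathcal F(\mathcal W). \tag{5.1}$$

[(1) ⇒ (2)] The first inclusion gives $\operatorname{val}(\mathcal V)\le\operatorname{val}(\mathcal W)$. Let $f$ be the objective, let $\tau=(1+\varepsilon)^{-1/2}$, and let $x\in\mathcal F(\mathcal V)$. Replacing $x$ by $-x$ if necessary, we get $a^Tx\le0$ without increasing $f(x)$. Then $\tau x\in\mathcal F(\mathcal W)$ and $f(\tau x)\le\tau^2f(x)$. Hence $\operatorname{val}(\mathcal W)\le\tau^2\operatorname{val}(\mathcal V)$.

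[(2) ⇒ (3)] This is immediate.

[(3) ⇒ (1)] Both feasible sets are closed, convex and symmetric. For $A=-2bb^T$ and $a=0$, the optimal value is minus the square of the support function of the feasible set at $b$. So (3) implies (5.1). □

**Corollary 5.1** (Robust Solutions from Few Parameters) *Let $\mathcal V\subseteq S^n_+$ be an interval model and let $\varepsilon>0$. There is an interval model $\mathcal W\subseteq S^n_+$ with at most $Cn/\varepsilon^2$ parameters for which statement (2) of Theorem 5.1 holds. For every objective, each robust solution for $\mathcal W$ is feasible for $\mathcal V$ and has value at most $\operatorname{val}(\mathcal V)/(1+\varepsilon)$. If $n^{-1/2}\le\varepsilon\le\varepsilon_0$, then for some $\mathcal V$ no model $\mathcal W\subseteq S^n_+$ with fewer than $cn/\varepsilon^2$ parameters satisfies (2).*

*Proof* Combine Theorem 5.1 and (5.1) with Corollary 3.1 and Theorem 4.1. □

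*Remark 5.1* The optimality conditions of [12] certify a robust solution by a single scenario. The best bound available from single scenarios is $\operatorname{val}_1(\mathcal V)=\sup_{B\in\mathcal V}\operatorname{val}(\{B\})$. The model of Corollary 3.1 preserves this bound as well. Indeed, (3.5) and the scaling argument above give $(1+\varepsilon)\operatorname{val}_1(\mathcal W)\le\operatorname{val}_1(\mathcal V)\le\operatorname{val}_1(\mathcal W)$.

Now consider the non-homogeneous constraint

$$\tfrac12x^TBx+b^Tx\le\beta,\quad\forall(B,b)\in\mathcal V\times\Big\{b_0+\sum_{j=1}^l\delta_jb_j:\ \delta\in[-1,1]^l\Big\}. \tag{5.2}$$

This is the many-parameter form of the product model in [12, Section 5].

**Corollary 5.2** (Non-homogeneous Constraints) *Let $\mathcal V\subseteq S^n_+$ be an interval model, $\beta>0$ and $0<\varepsilon\le1$. Let $\mathcal F$ be the solution set of (5.2), and suppose that $-b_0^Tx\le\Gamma\beta$ on $\mathcal F$ for some $\Gamma\ge0$. Then there is a constraint of the form (5.2), with at most $Cn/\varepsilon^2$ parameters in total, whose solution set $\mathcal F'$ satisfies*
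$$\mathcal F'\subseteq\mathcal F\subseteq\big(1+(1+\Gamma)\varepsilon\big)\mathcal F'.$$

*Proof* Put $\Phi(x)=\frac12\varphi_{\mathcal V}(x)+\sum_{j\ge1}|b_j^Tx|$, so that (5.2) reads $\Phi(x)+b_0^Tx\le\beta$. Apply Corollary 3.1 to the first term of $\Phi$. Apply Lemma 2.3 with accuracy $\varepsilon/3$ to the second, and divide the resulting weights by $1-\varepsilon/3$. We obtain a convex function $\Phi'$ of the same form, with at most $Cn/\varepsilon^2$ parameters and $\Phi\le\Phi'\le(1+\varepsilon)\Phi$. Hence $\mathcal F'\subseteq\mathcal F$.

If $x\in\mathcal F$, then $\Phi(x)\le(1+\Gamma)\beta$, and so

$$\Phi'(x)+b_0^Tx\le\big(1+(1+\Gamma)\varepsilon\big)\beta.$$

The left-hand side is convex in $x$ and vanishes at the origin. This gives the second inclusion. □

We close with an example in which the reduced model can be written down.

*Example 5.1* Let $n=2q$ and $x=(u,v)$ with $u,v\in\mathbb R^q$. Consider the model with $q^2$ uncertain entries

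$$\mathcal V=\left\{\begin{pmatrix}I_q&Z\\Z^T&I_q\end{pmatrix}:\ |Z_{ab}|\le\frac1q\right\}\subseteq S^n_+,\qquad\varphi_{\mathcal V}(x)=\|x\|^2+\frac2q\sum_{a,b}|u_av_b|.$$

Tying all entries to one parameter gives the form $\|x\|^2+\frac2q|\sum_au_a|\,|\sum_bv_b|$. If $q$ is even and $u=v$ has entries $\pm1$ with sum zero, this is only half of $\varphi_{\mathcal V}(x)$.

Instead, let $E$ be the $q\times q$ biadjacency matrix of a $D$-regular bipartite graph whose second singular value is at most $2\sqrt D$. Such graphs exist for every $D\ge3$ and infinitely many $q$ [15]. Let $Z_{ab}$ range over $[-1/D,1/D]$ on the edges, and set $Z_{ab}=0$ elsewhere. We have

$$\big\|E/D-\mathbf 1\mathbf 1^T/q\big\|\le2/\sqrt D.$$

Applying this to the vectors $(|u_a|)_a$ and $(|v_b|)_b$ shows that the worst-case form changes by at most $(2/\sqrt D)\|x\|^2$. With the nominal matrix $(1+2/\sqrt D)I_n$, we obtain an $\varepsilon$-approximation for $\varepsilon=4/\sqrt D$. It has $qD=8n/\varepsilon^2$ uncertain entries.
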